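# Quantum query complexity of symmetric properties with small multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a distribution be given by an oracle $O_p\colon[S]\to[n]$ under which no label has more than $k$ preimages. We determine the quantum query complexity of computing or estimating *every* symmetric property of such a distribution, under every symmetric promise, for $n\ge 2S$. The answer is a closed formula. It is tight up to a constant factor for fixed $k$, and up to a factor $S^{o(1)}$ for $k=S^{o(1)}$.

A single algorithm attains the bound for all properties at once. It estimates the integer-order Rényi entropies up to an order determined by the input and the query budget, and it counts the labels of each multiplicity above that order. The known exponents for collision, $k$-distinctness and moment matching are values of the formula.

The upper bound is a dual adversary solution built one label at a time. The lower bound shows that acceptance probabilities are locally close to low-degree polynomials in the multiplicities, even when some multiplicities are rare or absent.

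## 1 Introduction

**Motivations.** Shannon entropy, Rényi entropy and support size are *symmetric* properties: renaming the outcomes does not change them. Classically such properties have a common theory. In particular, P. Valiant [20] found one canonical tester that is nearly optimal for all sufficiently continuous ones.

Li and Wu [16] studied the quantum query complexity of the entropies. They asked for tight bounds, and whether ideas from the classical theory could help. Collisions appear on both sides of their work. They estimate integer Rényi entropies by counting collisions, and they obtain lower bounds by comparing an injective oracle with one that has some colliding pairs. For later progress on individual entropies, see [11, 21, 22].

Tight quantum bounds in this area have been found one problem at a time. Examples are collision and element distinctness [2, 3, 9], multicollision finding [17], and $k$-distinctness [4, 6, 7]. General characterizations are known for a two-letter alphabet [1, 5, 18]. For large alphabets, the general theorems [1, 12, 13] compare quantum with randomized complexity.

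Three recent papers are closest to ours. Kayal, Magniez, Sen and Szabó [14] prove lower bounds, of order at most $\sqrt S$, for random instances with matching moments. Peng, Hou and Dong [19] treat collision finding over bounded types. Ambainis, Kokainis and Vihrovs [4] reprove the $k$-distinctness lower bound, and ask what happens for prescribed multiplicity profiles in which some multiplicities are scarce.

**Main question.** *Can the quantum query complexity of an arbitrary symmetric property be written down, and is one algorithm optimal for all of them?*

**Distributions as oracles.** We use the model of [10, 16]. The oracle is a string $x\in[n]^S$, and $p_i=|x^{-1}(i)|/S$. The *multiplicity* of a label $i$ is $|x^{-1}(i)|$. Throughout, all multiplicities are at most $k$, where $2\le k\le S$. We assume $n\ge2S$, which only the lower bounds need.

The *profile* of $x$ is the vector $a\in\mathbb Z_{\ge0}^k$, where $a_j$ counts the labels of multiplicity $j$. A symmetric property is a function of the profile. For $z\in\mathbb R^k$ put
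$$C_j(z)=\sum_l\binom lj z_l .$$
We call $C_1(z)$ the *mass* of $z$, so profiles have mass $S$. The number of $j$-collisions in $x$ is $C_j(a)$. Hence $C_2,\dots,C_r$ carry the same information as the Rényi entropies $H_2,\dots,H_r$.

Let $J=\min\{k,\,1+\lceil\log_2\log_kS\rceil\}$. We write $A\lesssim B$ for $A\le k^{O(J^2)}B$, with an absolute constant in the exponent, and $A\asymp B$ if this holds in both directions. The hidden factor is $O(1)$ for fixed $k$ and $S^{o(1)}$ for $k=S^{o(1)}$.

**Our results.** For profiles $a\ne b$, let $m_j=\max\{1,a_j,b_j\}$ and $M_j=\max_{l\ge j}m_l$. Define
$$\Gamma_j(u)=\max_{0\le i<j}\Big(M_1M_2^{2}M_3^{4}\cdots M_i^{2^{i-1}}\,u^{2^i}\Big)^{1/(2^{i+1}-1)},$$
and define $T(a,b)>0$ by
$$\frac{T(a,b)^2}{S}=\min\left\{\min_{j\le J}\Gamma_j\Big(\frac{M_j}{C_j(a-b)^2}\Big),\ \ \min_{j\le k}\max\Big\{\Gamma_j\Big(\frac{m_j}{(a_j-b_j)^2}\Big),\frac{M_j}{|a_j-b_j|}\Big\}\right\}.\tag{1.1}$$
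Terms with a zero denominator are infinite.

**Theorem 1.1.** *Let $F$ be any function on any set $\mathcal D$ of profiles. On inputs with profile in $\mathcal D$, the bounded-error quantum query complexity of $F$ is*
$$\asymp\ \max\{T(a,b):a,b\in\mathcal D,\ F(a)\ne F(b)\}.$$
*If $F$ is real-valued, the same holds for estimating $F$ within additive error $\epsilon$, with the condition $F(a)\neq F(b)$ replaced by $|F(a)-F(b)|>2\epsilon$. An empty maximum is $0$.*

The quantum part of the optimal algorithm does not depend on $F$ or $\mathcal D$, except through the query budget.

**Theorem 1.2 (canonical tester).** *For every $q\ge1$ there is an algorithm with $\lesssim q$ queries that, with probability at least $0.9$, outputs a set of profiles with two properties:*

- *it contains the profile of the input;*
- *no $q$-query algorithm distinguishes uniformly random inputs with any two of its profiles with advantage above $1/10$.*

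Table 1 lists some values of the formula. We know of no earlier matching bounds for its last three rows. The fifth row shows that both families of terms in (1.1) are needed.

| Problem | Queries | Earlier work |
|---|---|---|
| One-to-one versus two-to-one | $S^{1/3}$ | [2, 9] |
| $C_j$ agree for $j<d$, and $C_d$ differs by $\Theta(S)$ | $S^{(2^{d-1}-1)/(2^d-1)}$ | cf. [14, 17] |
| One $k$-collision, with $\Theta(S)$ labels of each smaller multiplicity | $S^{3/4-1/(4(2^k-1))}$ | [4, 6, 7] |
| One triple, among singletons and $M$ pairs | $S^{2/3}+S^{4/7}M^{1/7}$ | |
| One pair, among singletons and $M$ triples | $S^{2/3}+\sqrt{SM}$ | |
| Shannon entropy within small $\epsilon\ge 1/S$ | $\big(S^{2^{k-1}-1}/\epsilon^{2^{k-1}}\big)^{1/(2^k-1)}$ | |

*Table 1. Tight bounds for fixed $k$; see Section 5.*

**Techniques.** For the upper bound we give each label a state that depends only on its preimage set, and we move all these states simultaneously. The adversary cost of moving their tensor product is an $\ell_2$ sum of the costs of the individual labels. So it suffices to steer one label's state around a loop that leaves a prescribed phase. State conversion [15] turns the loop into an algorithm.

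The amplitudes on small subsets follow the hierarchy of partial collisions in [6, 8, 17]. We stop that hierarchy when it becomes unprofitable, and add a branch that records the exact multiplicity. To remove prior knowledge of the profile, we double the budget repeatedly and pass coarse bounds to the next stage, in the spirit of the cooling schedule in [16].

For the lower bound we walk from $a$ to $b$ through the lattice of profiles. Higher-order differences of states, with query weights bounded by label symmetry, come from [4]. Our progress measure is a version of those in [7, 17, 23]. Polynomial approximation in one multiplicity, inside a hybrid argument, appears in [14].

Two further ingredients handle arbitrary profiles. First, a label of a rare multiplicity can be simulated by averaging a label of a larger, common multiplicity over its extra positions. Second, we let the algorithm see only $S$ entries of a slightly longer string. Labels can then be added freely, with no supply of singletons and no random fluctuation in the profile being tracked.

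**Open questions.** We do not settle the model of [16] with unrestricted multiplicities: for $k=S^{\Omega(1)}$ our hidden factor is polynomial. We count only queries, and leave time-efficient implementations open. It would also be interesting to treat properties of two distributions, such as KL divergence.

**Notations.** The unit vectors of $\mathbb R^k$ are $e_1,\dots,e_k$, and $e_0=0$. Vectors are compared entrywise. We write $[\,\cdot\,]$ for the indicator of a condition.

## 2 Master algorithm

Fix a budget $T>0$ and a vector $m\in[1,S]^k$ of upper bounds on the profile. Put $M_j=\max_{l\ge j}m_l$ and
$$\theta_j=\frac T{\sqrt{Sm_j}},\qquad \eta_j=\frac T{\sqrt{SM_j}}=\min_{l\ge j}\theta_l,\qquad \delta_0=1,\qquad \delta_j=\min\{\delta_{j-1},\sqrt{\eta_j\delta_{j-1}}\}.$$
The following norm measures what $T$ queries can resolve:
$$\|z\|_{T,m}=\max\Big\{\max_{j\le J}\eta_j\delta_{j-1}|C_j(z)|,\ \ \max_{j\le k}\min\{\theta_j\delta_{j-1},\eta_j^2\}\,|z_j|\Big\}.\tag{2.1}$$

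**Lemma 2.1.**

*(a) Let $\rho\ge1$. If each $\theta_l$ grows by a factor at most $\rho$, then $\delta_j$ grows by a factor at most $\rho^{1-2^{-j}}$. Also $\|z\|_{\rho T,m}\ge\rho\|z\|_{T,m}$.*

*(b) If $|z_l|\le m_l$ for all $l$, then $\|z\|_{1,m}\le k^{J+1}$.*

*(c) For $m$ as in (1.1), $T(a,b)$ is the unique $T$ with $\|a-b\|_{T,m}=1$.*

*(d) Suppose $T\ge1$ and $\eta_1\le1$. Let $r_0$ be the largest $r\le J$ with $\eta_r\le\delta_{r-1}$. Then*
$$\delta_j^2=\eta_j\delta_{j-1}\quad\text{and}\quad 1/S\le\eta_j\le\delta_{r_0}\qquad(1\le j\le r_0),$$
$$\min\{\eta_j,\delta_{j-1}\}\ge\delta_{r_0}/k\qquad(r_0<j\le k).$$

*Proof.* Let $\hat\delta_0=1$ and $\hat\delta_j=(\eta_j\hat\delta_{j-1})^{1/2}$. Since $\eta_j$ is nondecreasing in $j$, once $\hat\delta_j$ increases it never falls below its previous minimum. Hence
$$\delta_j=\min_{i\le j}\hat\delta_i,\qquad \hat\delta_i^{\,2^{i+1}}=\prod_{l\le i}\Big(\frac{T^2}{SM_l}\Big)^{2^{l-1}}.$$
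This gives (a). It also shows that $T\delta_{j-1}/\sqrt{Su}\ge1$ exactly when $T^2/S\ge\Gamma_j(u)$, which gives (c). Part (b) follows from $|C_j(z)|\le k^{J+1}M_j$ for $j\le J$.

The first line of (d) holds because $\eta_j$ is nondecreasing and $\delta_j$ is nonincreasing. For the second line, since $\delta_j\ge\min\{\delta_{j-1},\eta_j\}$, it suffices to show $\eta_{r_0+1}\ge\delta_{r_0}/k$. This is immediate if $r_0<J$. If $r_0=J<k$, iterate $\delta_j/\eta_{j+1}\le(\delta_{j-1}/\eta_j)^{1/2}$ to get $\delta_J/\eta_{J+1}\le S^{2^{-J}}\le k$. ∎

Given $1\le r\le J$, we use the coordinates
$$Y_j(z)=C_j(z)\quad(j\le r),\qquad Y_j(z)=z_j\quad(j>r).$$
They satisfy $z=\sum_jY_j(z)v_j$, where
$$v_j=\sum_{f=0}^j(-1)^{j-f}\binom jf e_f\quad(j\le r),\qquad v_j=e_j-\sum_{f=0}^ru_{j,f}\,e_f\quad(j>r).\tag{2.2}$$
Here $u_{j,f}=(-1)^{r-f}\binom jf\binom{j-f-1}{r-f}$ are the Lagrange weights: $P(j)=\sum_{f=0}^ru_{j,f}P(f)$ whenever $\deg P\le r$. All coefficients in (2.2) are integers of absolute value at most $k^J$.

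**Theorem 2.2.** *For $T\ge1$ and $0<\beta\le 1/2$, there is an algorithm with $\lesssim T\log(1/\beta)$ queries that, on any input with profile $a\le m$, outputs $\hat a$ satisfying $\|\hat a-a\|_{T,m}\le1/4$ with probability at least $1-\beta$.*

We use one external result. For a matrix $E$ with zero diagonal, indexed by a finite set of inputs, define the norm
$$\gamma(E)=\inf\Big\{\max_x\Big(\sum_s\|A_{x,s}\|^2\Big)^{1/2}\max_y\Big(\sum_s\|A'_{y,s}\|^2\Big)^{1/2}:\ E_{xy}=\sum_{s:\,x_s\ne y_s}\langle A_{x,s},A'_{y,s}\rangle\Big\}.$$

**Fact 2.3 (state conversion [15]).** *Let $\Phi_x$ be unit vectors and $E_{xy}=1-\langle\Phi_x,\Phi_y\rangle$. Then $O(1+\gamma(E))$ queries to $x$ suffice to prepare a state within distance $0.01$ of $\Phi_x\otimes|0\rangle$.*

*Proof of Theorem 2.2.* Since $a\le m$, we have $M_1\ge S/k^2$. If $\eta_1>1$, then $T>S/k$ and we read the whole input. Otherwise take $r=r_0$ and put
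$$w_j=\delta_j^2\quad(j\le r),\qquad w_j=\min\{\theta_j\delta_r,\eta_j^2\}\quad(j>r).$$
By Lemma 2.1(d),
$$w_j\ge\eta_j\delta_r/k\ge\delta_r^2/k^2\qquad(j>r).\tag{2.3}$$

We first check that $\|z\|_{T,m}\le K\max_jw_j|Y_j(z)|$ for some $K\lesssim1$. Suppose the maximum is $1$. The terms of (2.1) that involve a coordinate $Y_j$ are at most $1$. For $r<j\le J$, (2.3) gives $|C_j(z)|\lesssim1/(\eta_j\delta_r)$. For $j\le r$, (2.2) and (2.3) give $|z_j|\lesssim\delta_r^{-2}\le\eta_j^{-2}$. This covers all terms.

Let $\mathrm{bump}(u)=\cos(\pi u/2)$ on $[-1,1]$ and $0$ elsewhere. It has unit $L^2$ norm.

> **Algorithm 1: estimate a profile $a\le m$.**
> 1. Use Fact 2.3 to prepare the wave function $\Phi_x(u)=\prod_{j\le k}\mathrm{bump}\big(u_j-4Kw_jY_j(a)\big)$.
> 2. Measure $u\in\mathbb R^k$.
> 3. Output the vector $\hat a$ with $Y_j(\hat a)=u_j/(4Kw_j)$.

The finitely many states $\Phi_x$ span a finite-dimensional space. Measuring $\Phi_x$ itself always gives the required accuracy.

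By Plancherel's theorem, $\langle\Phi_x,\Phi_y\rangle$ is the expectation of $\exp\big(\mathrm i\sum_jt_jw_jY_j(b-a)\big)$. Here $b$ is the profile of $y$, and the $t_j$ are independent with $\mathbb E\,t_j^2=O(K^2)$. By convexity of $\gamma$ and Lemma 2.6 below, Step 1 takes $\lesssim T$ queries. Taking medians of the estimates of each $Y_j$ reduces the failure probability to $\beta$. ∎

The rest of this section proves Lemma 2.6. Sets $B,B'\subseteq[S]$ have size at most $k$, and we abbreviate
$$f=|B|,\qquad f'=|B'|,\qquad \nu=|B\cap B'|.$$

### 2.1 Move all labels at once

**Lemma 2.4.** *Let $\psi_B(\tau)$, $0\le\tau\le1$, be unit vectors with continuously differentiable inner products. Suppose that for each $0<\tau<1$,*
$$\frac d{d\tau}\langle\psi_B,\psi_{B'}\rangle=(f-\nu)\langle\alpha_B,\psi_{B'}\rangle+(f'-\nu)\langle\psi_B,\alpha'_{B'}\rangle,$$
*where $\|\alpha_B\|,\|\alpha'_B\|\le\sigma\theta_{|B|}$ for nonempty $B$. Put $\Psi_x=\bigotimes_{i\in[n]}\psi_{x^{-1}(i)}$. On inputs with profile at most $m$, the change in the Gram matrix of the $\Psi_x$ has $\gamma$-norm at most $2k\sigma T$.*

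*Proof.* Obtain $A_{x,s}$ from $\Psi_x$ by replacing the factor of the label $x_s$ with $\alpha_{x^{-1}(x_s)}$. Define $A'_{x,s}$ in the same way from $\alpha'$. The sets $x^{-1}(i)\setminus y^{-1}(i)$ partition $\{s:x_s\ne y_s\}$, so the product rule gives
$$\frac d{d\tau}\langle\Psi_x,\Psi_y\rangle=\sum_{s:\,x_s\ne y_s}\big(\langle A_{x,s},\Psi_y\rangle+\langle\Psi_x,A'_{y,s}\rangle\big).$$
Now $\sum_s\|A_{x,s}\|^2\le\sum_llm_l\sigma^2\theta_l^2\le k^2\sigma^2T^2/S$, and likewise for $A'$. Also $\sum_s\|\Psi_y\|^2=S$. So the derivative has norm at most $2k\sigma T$, and we integrate. ∎

### 2.2 Two cheap motions of one label

Take parameters $1=\omega_0\ge\omega_1\ge\dots\ge\omega_r\ge0$ and $\lambda_f\ge0$, with $\lambda_f=0$ for $f\le r$. With all basis vectors $|R\rangle$ and $|f,R\rangle$ orthonormal, define
$$\phi_B=\sum_{R\subseteq B,\ |R|\le r}\sqrt{\omega_{|R|}}\,|R\rangle+\sum_{R\subseteq B}\sqrt{\frac{\lambda_f}{(f+1)\binom f{|R|}}}\;|f,R\rangle .$$
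Put
$$Z(\nu)=\sum_{i\le r}\omega_i\binom\nu i,\qquad G_d(\nu)=\frac1{d+1}\sum_{i\le\nu}\frac{\binom\nu i}{\binom di}=\frac1{d+1-\nu}\quad(0\le\nu\le d).$$
Then $\langle\phi_B,\phi_{B'}\rangle=Z(\nu)+[f=f']\lambda_fG_f(\nu)$, and $\|\phi_B\|\ge1$.

Call a kernel $E(B,B')$ *cheap* if
$$E(B,B')=(f-\nu)\langle\alpha_B,\phi_{B'}\rangle+(f'-\nu)\langle\phi_B,\alpha'_{B'}\rangle$$
with $\|\alpha_B\|,\|\alpha'_B\|\lesssim\theta_{|B|}$ for nonempty $B$. The adjoint $E^*$ of a cheap kernel is cheap. For $1\le j\le r<l\le k$, define
$$X_j=\binom\nu j-\frac{Z(\nu)}{Z(f)}\binom fj,\qquad W_l=[f=l]\big(Z(\nu)-[f'=l]\,Z(l)G_l(\nu)\big).$$

**Lemma 2.5.**

*(a) If $\omega_i=\delta_i^2$ for $i<j$, then $\delta_j^2X_j$ is cheap.*

*(b) If $\omega_i=\delta_i^2$ for all $i\le r$, and $\lambda_f=\tau^2w_f$ for all $f>r$ with $0<\tau\le1$, then $\tau w_lW_l$ is cheap.*

*Proof.* Call a polynomial *tame* if its degree is at most $r+1$ and its coefficients in the basis $\binom\nu i$ are $\lesssim1$ in absolute value. If $P$ is tame and $0\le f\le k$, then $(P(f)-P(\nu))/(f-\nu)$ is tame and has smaller degree.

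Say that $B$ *pays* $\sigma$ for a function of $B'$ if that function equals $\langle\alpha_B,\phi_{B'}\rangle$ with $\|\alpha_B\|\lesssim\sigma$. There are two ways to pay.

1. The vector $\omega_i^{-1/2}\sum_{R\subseteq B,|R|=i}|R\rangle$ produces $\binom\nu i$. So $B$ pays $\omega_d^{-1/2}$ for a tame polynomial of degree $d\le r$.
2. Using the vectors $|l,R\rangle$ with $R\subseteq B$, the function $[f'=l]\sum_iq_i\binom\nu i$ is produced with squared norm $\frac{l+1}{\lambda_l}\sum_i|q_i|^2\binom fi\binom li$. So $B$ pays $\lambda_l^{-1/2}$ for $[f'=l]$ times a tame polynomial. It pays the same for $[f'=l]G_d(\nu)$ when $d\in\{f-1,f\}$ and $l\le d$, because then $\binom fi\binom li\le k\binom di^2$ for $i\le l$.

For (a), note that $X_j=0$ if $f<j$. In general,
$$X_j=-\Big(\binom fj-\binom\nu j\Big)+\frac{\binom fj}{Z(f)}\sum_{i\ge1}\omega_i\Big(\binom fi-\binom\nu i\Big).$$
Divide by $f-\nu$. The set $B$ pays $1/\delta_{j-1}$ for the first term, and $\omega_i/\sqrt{\omega_{i-1}}\le1$ for each nonzero term of the sum. Finally, $\delta_j^2/\delta_{j-1}=\eta_j\le\theta_f$ when $f\ge j$.

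For (b), let $f=l$ and $P(\nu)=Z(l)\binom\nu{r+1}/\binom l{r+1}$. Then $Z-P$ is $l-\nu$ times a tame polynomial of degree at most $r$, for which $B$ pays $1/\delta_r$. The rest of $W_l$ is $P(\nu)-[f'=l]Z(l)G_l(\nu)$. It vanishes unless $f'>r$, which leaves three cases.

- If $r<f'<l$, it equals $(l-\nu)\big(P(l)G_{l-1}(\nu)+\text{tame}\big)$, and $B$ pays $\lambda_{f'}^{-1/2}$.
- If $f'=l$, use $1-G_l(\nu)=(l-\nu)G_l(\nu)$. It equals $(l-\nu)\big(Z(l)G_l(\nu)+\text{tame}\big)$, and $B$ pays $\lambda_l^{-1/2}$.
- If $f'>l$, it equals $(f'-\nu)\big(P(f')G_{f'-1}(\nu)+\text{tame}\big)$. Now the larger set $B'$ pays $\lambda_l^{-1/2}$, through $\alpha'_{B'}$.

By (2.3), sets of size $l$ pay $1/(\tau\delta_r)$ in total, and larger sets pay $1/(\tau\sqrt{w_l})$. Multiply by $\tau w_l$. The claim follows from $w_l/\delta_r\le\theta_l$ and $\sqrt{w_l}\le\eta_l\le\theta_{f'}$. ∎

### 2.3 Close the loop with a phase

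**Lemma 2.6.** *For $t\in\mathbb R^k$, let $E_{xy}=1-\exp\big(\mathrm i\sum_jt_jw_jY_j(b-a)\big)$, where $a,b\le m$ are the profiles of $x,y$. Then $\gamma(E)\lesssim T(1+\|t\|_\infty)$.*

*Proof.* We move the states $\psi_B=\zeta_B\phi_B$, where the scalar $\zeta_B$ has modulus $1/\|\phi_B\|\le1$. Write the derivative of $\langle\psi_B,\psi_{B'}\rangle$ as $\overline{\zeta_B}\zeta_{B'}$ times a kernel. If that kernel is cheap, Lemma 2.4 applies with the vectors $\zeta_B\alpha_B$ and $\zeta_B\alpha'_B$, and with $\sigma\lesssim1$. Initially $\psi_B=|\emptyset\rangle$.

The **first** step raises $\omega_j$ linearly from $0$ to $\delta_j^2$, for $j=1,\dots,r$ in turn, with $\lambda=0$. The kernel is $\frac12\delta_j^2(X_j+X_j^*)$, which is cheap.

The **second** step sets $\lambda_f=\tau^2w_f$ for $f>r$ and raises $\tau$ from $0$ to $1$. The kernel is
$$-\sum_{l>r}\frac{\tau w_l}{Z(l)+\lambda_l}\,(W_l+W_l^*),$$
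which is cheap.

The **third** step multiplies $\psi_B$ by $e^{\mathrm i\tau g(f)}$ for $\tau$ from $0$ to $1$, where
$$g(f)=\sum_{j\le r}t_j\delta_j^2\binom fj+\sum_{l>r}t_lw_l[f=l].$$
The kernel is $\mathrm i(g(f')-g(f))Z(\nu)$, which is linear in $g$. The function $\delta_j^2\binom fj/Z(f)$ gives the kernel $\mathrm i\delta_j^2(X_j-X_j^*)$. The function $w_l[f=l]$ gives $\mathrm iw_l(W_l^*-W_l)$. Both are cheap. So we must express $\delta_j^2\binom fj$ through these functions with coefficients $\lesssim1$.

Write $\delta_j^2\binom fj=\delta_j^2\binom fj/Z(f)+e(f)$. Then $e(0)=0$. Since $Z(f)-1\lesssim\delta_1^2$,
$$|e(f)|\lesssim\delta_1^4=\eta_1^2\le\delta_r^2 .$$
Interpolate $eZ$ at $0,\dots,r$ by $\sum_{i=1}^rh_i\binom fi$. The coefficients satisfy $|h_i|\lesssim\delta_r^2\le\delta_i^2$. The remainder $e(f)-\sum_ih_i\binom fi/Z(f)$ vanishes for $f\le r$, and for $f>r$ its absolute value is $\lesssim\delta_r^2\lesssim w_f$. This is the required expression, so the third step costs $\lesssim T\|t\|_\infty$.

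Finally, reverse the first two steps while keeping the phases. The state $\Psi_x$ returns to its initial value multiplied by $\exp\big(\mathrm i\sum_jt_jw_jY_j(a)\big)$. Adding the costs proves the lemma. ∎

## 3 The canonical tester

The precision of Algorithm 1 depends on $m$. We now find a suitable $m$ without prior knowledge.

Let $\mathcal C$ be a nonempty compact set of nonnegative real vectors of mass $S$, and put $\mu_l=\max_{c\in\mathcal C}c_l$. For $m\in[1,S]^k$, call $(\mathcal C,m)$ a *family* if
$$\mu_l\le m_l\le2\max\{1,\mu_l\}\qquad\text{for all }l.$$
Its *diameter at $T$* is $\max_{c,c'\in\mathcal C}\|c-c'\|_{T,m}$.

**Theorem 3.1.** *For $T\ge1$, there is an algorithm with $\lesssim T$ queries that, with probability at least $0.9$, outputs a family of diameter at most $1$ at $T$ that contains the input's profile.*

Both this theorem and the lower bound use the next lemma. Let $H=4k^{J+1}$. Call an index $j$ *stable* for a family if
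$$\max\{1,c_j,\dots,c_k\}\ge M_j/H\qquad\text{for every }c\in\mathcal C .$$
Let $j_0$ be the least unstable index, or $k+1$ if there is none. Every $c\in\mathcal C$ has an entry of at least $S/k^2$, so $j_0\ge2$.

**Lemma 3.2.** *Suppose a family has diameter at most $\epsilon$ at $T\ge1$, and $\eta_1\le1$. Put $r=\min\{r_0,j_0-1\}$. Then $m_j\theta_j\delta_r\le4k\epsilon$ for all $j_0\le j\le k$.*

*Proof.* Let $c$ witness that $j_0$ is unstable, and put $M=M_{j_0}>H$. Choose $l\ge j_0$ with $m_l=M$, and $c'\in\mathcal C$ with $c'_l\ge M/2$.

If $j_0\le r_0$, then $r=j_0-1$ and $C_{j_0}(c'-c)\ge M/2-k^{J+1}M/H=M/4$. Hence $M\eta_{j_0}\delta_r\le4\epsilon$.

Otherwise $r=r_0<l$. We have $c'_l-c_l\ge M/4$ and $\theta_l=\eta_l=\eta_{j_0}$. So (2.1) and Lemma 2.1(d) give $M\eta_{j_0}\delta_r\le4k\epsilon$.

In both cases we finish with $m_j\theta_j=T\sqrt{m_j/S}\le M\eta_{j_0}$. ∎

> **Algorithm 2: the canonical tester.** Start with $m_l=S/l$. For $U=2,4,\dots,T$:
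> 1. Apply Theorem 2.2 with $(U,m)$ to obtain $\hat a$.
> 2. Let $\mathcal C=\{c:\ 0\le c\le m,\ C_1(c)=S,\ \|c-\hat a\|_{U,m}\le1/2\}$.
> 3. If $(\mathcal C,m)$ is a family, go to the next $U$. Otherwise set $m_l=\max\{1,\mu_l\}$ for all $l$ and return to Step 1.
>
> Output the last family.

*Proof of Theorem 3.1.* We may assume that $T\ge2$ is a power of two. We may also assume $T\le S/k$, since otherwise we can read the input. Suppose for now that every call succeeds. Then the true profile $a$ always lies in $\mathcal C$, so $a\le m$ and $\eta_1\le1$ throughout. Each stage ends with a family of diameter at most $1$ at $U$.

We claim that each stage makes at most $R\lesssim1$ calls. Every return to Step 1 at least halves some $m_l$ and increases none. If $J<k$, this bounds the number of calls by $1+k\log_2S\le1+k2^J\log_2k\lesssim1$.

Now let $J=k$. Let $(\mathcal C,m)$ be the family at the end of stage $U$. For $U=1$, take all nonnegative vectors of mass $S$ with the initial $m$. In either case the diameter at $U$ is $\lesssim1$, using Lemma 2.1(b) for $U=1$.

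Let $0<\sigma<1$ and $z\in\mathcal C-a$. Let $m'\in[1,S]^k$ dominate both $a$ and $\sigma m/2$. Compare the weights at $(2U,m')$ with those at $(U,m)$.

- By Lemma 2.1(a), the weights $\eta_j\delta_{j-1}$ and $\theta_j\delta_{j-1}$ grow by a factor at most $(8/\sigma)^{1-2^{-k}}$.
- For $j<j_0$, the weight $\eta_j^2$ grows by a factor at most $4H$, because $m'\ge a$.
- For $j\ge j_0$, Lemma 3.2 gives $\theta_j\delta_{j-1}|z_j|\lesssim1$ before the change.

Therefore $\|\sigma z\|_{2U,m'}\lesssim\sigma^{2^{-k}}$. Since $2^k\lesssim 1$ when $J=k$, we can fix $\sigma$ with $\log(1/\sigma)\lesssim1$ so that this norm is at most $1/4$.

By induction over the calls of stage $2U$, every candidate set in that stage contains $a+\sigma(\mathcal C-a)$, and the current upper bound dominates $a$ and $\sigma m/2$. So the stage makes at most $1+k\log_2(2/\sigma)\lesssim1$ calls, as claimed.

Give each call in stage $U$ failure probability $U/(20RT)$. Abort if $\mathcal C$ is empty or a stage needs more than $R$ calls. The total failure probability is at most $0.1$, and the number of queries is $\lesssim\sum_UU\log(20RT/U)\lesssim T$. ∎

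## 4 Quantum lower bounds

**Theorem 4.1.** *There is $1\le\kappa\lesssim1$ with the following property. Let $a,b$ be profiles in a family of diameter at most $1$ at $T_0$. Then any algorithm with at most $T_0/\kappa$ queries has acceptance probabilities within $1/10$ on uniformly random inputs with profiles $a$ and $b$.*

Assume that $a\ne b$ and that the algorithm makes $q\ge1$ queries. Put $T=2q$ and $\epsilon=2/\kappa<1$. In this section all weights are taken at $(T,m)$, and hidden factors do not depend on $\kappa$.

By Lemma 2.1(a), the diameter at $T$ is at most $\epsilon$. Some $|a_j-b_j|$ is at least $1$, and $\delta_{j-1}\ge\min\{1,\eta_1\}$. Hence
$$1/S\le\eta_1\le\sqrt\epsilon.\tag{4.1}$$
Use the coordinates (2.2) with $r=\min\{r_0,j_0-1\}$. Let $g=k^{J+3}$ and $h=gk$. By (4.1), we may assume $S\ge h$.

Symmetrize the algorithm by randomly permuting positions and labels. For an integer vector $c\ge0$ of mass *at least* $S$, consider the following experiment. Arrange a multiset with profile $c$ in uniformly random order, keep the first $S$ entries, and rename the surviving labels injectively into $[S]$. Define
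$$A(c)=2\Pr[\text{the algorithm accepts the resulting string}]-1 .$$
Also put
$$\theta_l(c)=\frac T{\sqrt{S(c_l+1)}},\qquad \eta_j(c)=\min_{l\ge j}\theta_l(c).$$
Call $c$ *admissible* if its mass lies in $[S,S+h]$ and $\eta_j(c)\lesssim\eta_j$ for all $j\le r$.

**Lemma 4.2.** *Let $c$ be admissible.*

*(a) For $1\le l\le k$ and $0\le d\le r$, there is a symmetric polynomial $P$ in $g$ variables, of total degree at most $d$, such that for all $f_1,\dots,f_g\in\{0,\dots,l\}$,*
$$|A(c+e_{f_1}+\dots+e_{f_g})-P(f_1,\dots,f_g)|\lesssim\theta_l(c)\big(\delta_d+\theta_l(c)\big).$$

*(b) For $r<l\le k$,*
$$\Big|A(c+e_l)-\sum_{f=0}^ru_{l,f}A(c+e_f)\Big|\lesssim\theta_l(c)\,\delta_r .$$

We write $P[v]$ for $P(f_1,\dots,f_g)$ when $v=\sum_ie_{f_i}$. A symmetric polynomial of degree at most $d$ is a polynomial in the first $d$ power sums. So $P[v]$ depends only on $C_1(v),\dots,C_d(v)$.

*Proof of Theorem 4.1.* The **first** step is to join $a$ to $b$ by a lattice path. Let $p=k^{J+2}(e_1+\dots+e_r)$, whose mass lies between $k^{J+2}$ and $h$. As $\tau$ runs from $0$ to $1$, follow the points
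$$z=p+\sum_j\big\lfloor Y_j((1-\tau)a+\tau b)\big\rfloor v_j ,$$
making simultaneous changes one at a time. This path goes from $a+p$ to $b+p$. It has exactly $|Y_j(a-b)|$ steps of type $j$, each between some $z$ and $z+v_j$. There are none of type $1$, so the mass is constant.

Every point differs from $p+(1-\tau)a+\tau b$ by at most $k^{J+1}$ in each entry. In particular $z_l\ge k^J$ for $l\le r$. For $l>r$, the entry $z_l$ lies between $a_l$ and $b_l$. One of $\tau$ and $1-\tau$ is at least $1/2$, so stability gives
$$\eta_j(z)\lesssim\eta_j\qquad(j<j_0).\tag{4.2}$$

The profiles $a$ and $b$ are admissible. Apply Lemma 4.2(a) at $a$, with $d=0$ and with $l\ge r$ attaining $\eta_r(a)$. This gives
$$|A(a+p)-A(a)|\lesssim\eta_r\le\delta_1=\sqrt{\eta_1}\le\epsilon^{1/4},$$
and the same bound holds for $b$.

The **second** step is to bound one move. Split $v_j=v^+-v^-$ into positive and negative parts, and let $c=z-v^-$. Then $c\ge0$ is admissible, $z=c+v^-$, and $z+v_j=c+v^+$. Each of $v^\pm$ is a sum of at most $g$ unit vectors. All base points used below differ from $z$ by $k^{O(J)}$ in each entry, so their weights $\theta_l(\cdot)$ are $\asymp\theta_l(z)$.

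Suppose $j\le r$. Apply Lemma 4.2(a) with $d=j-1$ and with $l\ge j$ attaining $\eta_j(c)$. Since $P[v^+]=P[v^-]$ and $\eta_j\le\delta_{j-1}$,
$$|A(z+v_j)-A(z)|\lesssim\eta_j\delta_{j-1}.\tag{4.3}$$

Suppose $j>r$. Write $v^+=e_j+v'$ and put $\bar A=\sum_{f=0}^ru_{j,f}A(c+v'+e_f)$. Apply Lemma 4.2(a) at $c$, with $d=r$ and with $l\ge r$ attaining $\eta_r(c)$. The polynomial satisfies
$$\sum_{f=0}^ru_{j,f}P[v'+e_f]=P[v'+e_j]=P[v^-].$$
The vectors $v^-$ and $v'+e_f$, for $f\le r$, are supported on indices at most $r$. Therefore $|\bar A-A(z)|\lesssim\eta_r(z)\delta_r$.

We bound $|A(z+v_j)-\bar A|$ in two ways, both at the admissible base $c+v'$. One is Lemma 4.2(b) with $l=j$. The other is Lemma 4.2(a) restricted to one variable, with $d=r$ and with $l\ge j$ attaining $\eta_j(c+v')$. Since $\eta_r(z)\le\eta_j(z)\le\theta_j(z)$, we obtain
$$|A(z+v_j)-A(z)|\lesssim\min\big\{\theta_j(z)\delta_r,\ \ \eta_j(z)(\delta_r+\eta_j(z))\big\}.\tag{4.4}$$

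The **third** step is to sum over the path. By (4.3) and (2.1), the steps of a type $j\le r$ contribute $\lesssim\epsilon$.

Consider a type $j>r$ that occurs, and let $\Delta_j=\max_{c,c'\in\mathcal C}|c_j-c'_j|$. Then $\mu_j\ge1$, so $\mu_j\ge m_j/2$. There are at most $\Delta_j$ steps of this type, and their values $z_j$ are distinct integers in $[\mu_j-\Delta_j,\mu_j-1]$. Summing over these steps,
$$\sum\theta_j(z)\le\frac T{\sqrt S}\int_{\mu_j-\Delta_j}^{\mu_j}\frac{du}{\sqrt u}\le3\Delta_j\theta_j .$$

If $j\ge j_0$, these steps contribute $\lesssim m_j\theta_j\delta_r\lesssim\epsilon$, by Lemma 3.2.

If $r<j<j_0$, then $r=r_0$. By (4.2), (4.4) and Lemma 2.1(d), these steps contribute $\lesssim\Delta_j\min\{\theta_j\delta_{j-1},\eta_j^2\}\le\epsilon$.

Altogether $|A(a)-A(b)|\lesssim\epsilon^{1/4}$. This is at most $1/5$ for a sufficiently large $\kappa\lesssim1$. ∎

We now prove Lemma 4.2 for a fixed admissible $c$.

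### 4.1 Plant new labels

Keep the two symmetrizing permutations in control registers, whose uniform superposition is part of the initial state $|0\rangle$. Consider the circuit that runs the algorithm, reflects about its accepting subspace, and runs the algorithm backwards. It makes $T$ queries, and its amplitude from $|0\rangle$ to $|0\rangle$ is $2\Pr[\text{accept}]-1$.

Each query has the form $\sum_s|s\rangle\langle s|\otimes V(x_s)$, with $V(\cdot)$ unitary. Let $\Pi_s$ project onto query position $s$. Let $\psi^t(x)$ be the state just before query $t$, and let $\psi^{T+1}(x)$ be the final state. By symmetrization, for $t\le T$ the weight $\|\Pi_s\psi^t(x)\|^2$ is the same for all positions $s$ whose labels have the same multiplicity.

Let $y$ be the random string in the definition of $A(c)$. Take $g$ new labels $S+1,\dots,S+g$ and give each of them $k$ *tokens*. Assign the $h$ tokens disjoint blocks of $\lfloor S/h\rfloor$ positions. Token $i$ independently picks a uniform position $\pi_i$ in its block.

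For a set $I$ of tokens, obtain $x^I$ from $y$ by writing the label of $i$ at position $\pi_i$ for each $i\in I$. Put $\psi_I^t=\psi^t(x^I)$. From now on, norms and inner products are those of $L^2$, so they include the expectation over $y$ and $\pi$. Let $E_i$ be the orthogonal projection that averages over $\pi_i$, and let $E_I=\prod_{i\in I}E_i$.

Query $t$ to $x^I$ is
$$O_I=O_\emptyset+\sum_{i\in I}D_i,\qquad D_i=\Pi_{\pi_i}D_i\Pi_{\pi_i},\qquad\|D_i\|\le2,$$
where $D_i$ depends only on $t$, $y$ and $\pi_i$.

Call a token set $L$ *$l$-uniform* if every label has either $0$ or $l$ tokens in $L$. For such an $L$, write $\theta=\theta_l(c)$. At most $2h$ elements of the original multiset are discarded or overwritten. So, for nonempty $L$, the string $x^L$ has at least $1+\max\{0,c_l-2h\}\gtrsim c_l+1$ labels of multiplicity $l$. Consequently $\|\Pi_{\pi_i}\psi^t_L\|^2\lesssim1/(c_l+1)$ for $i\in L$.

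The projections $\Pi_s$ are mutually orthogonal. Hence $\|E_i\Pi_{\pi_i}v\|^2=\|\Pi_{\pi_i}v\|^2/\lfloor S/h\rfloor$ for every random vector $v$. With $\xi_i^t=E_iD_i\psi_L^t$, it follows that
$$\|\xi_i^t\|\lesssim\theta/T\qquad\text{and}\qquad\|E_iD_i^\dagger O_L\psi_L^t\|\lesssim\theta/T\qquad(i\in L).\tag{4.5}$$

For $I\subseteq L$ we have
$$E_{L\setminus I}O_L\psi_L^t=O_IE_{L\setminus I}\psi_L^t+\sum_{i\in L\setminus I}E_{L\setminus I}\xi_i^t .$$
Thus $E_{L\setminus I}\psi_L^t$ evolves like $\psi_I^t$, up to an error $\lesssim\theta/T$ per query. Summing the errors gives
$$\|\psi_I^t-E_{L\setminus I}\psi_L^t\|\lesssim\theta\qquad(I\subseteq L,\ t\le T+1).\tag{4.6}$$
This bound holds however rare the multiplicities occurring in $I$ are.

### 4.2 High-order components are small

For $K\subseteq L$, define
$$\nabla_K\psi^t=\sum_{I\subseteq K}(-1)^{|K\setminus I|}\psi_I^t,\qquad \psi_L^{t,K}=\sum_{I\subseteq K}(-1)^{|K\setminus I|}E_{L\setminus I}\psi_L^t .$$
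The vectors $\psi_L^{t,K}$ form the orthogonal Hoeffding decomposition of $\psi_L^t$, and $E_{L\setminus I}\psi_L^t=\sum_{K\subseteq I}\psi_L^{t,K}$. Let $\Lambda_d$, $\Lambda_{>d}$ and $\Lambda_{\ge d}$ project onto the components with $|K|=d$, $|K|>d$ and $|K|\ge d$.

**Lemma 4.3.** *Let $0\le d\le r$. Then $\|\nabla_K\psi^t\|\lesssim\delta_d$ for every set $K$ of $d$ tokens. Moreover, $\|\Lambda_{\ge d}\psi_L^t\|\lesssim\delta_d+\theta_l(c)$ for every $l$-uniform $L$.*

*Proof.* Let $N_d$ be the maximum of $\|\nabla_K\psi^t\|$ over $t\le T+1$ and $|K|=d$. Then $N_0=1$. By (4.6), $\|\nabla_K\psi^t-\psi_L^{t,K}\|\lesssim\theta$ for $K\subseteq L$ with $|K|\le r$. There are at most $h^J\lesssim1$ sets of size $d$, so
$$\|\Lambda_d\psi_L^t\|\lesssim N_d+\theta.\tag{4.7}$$

The quantity $\|\Lambda_{>d}\psi_L^t\|^2$ starts at $0$ and changes only at queries. Put $\psi=\psi_L^t$ and $\psi'=O_L\psi$. Since $O_\emptyset$ commutes with every $E_i$, the change at query $t$ is
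$$\sum_{i\in L}\big\langle\psi',(\Lambda_{>d}D_i-D_i\Lambda_{>d})\psi\big\rangle .$$

Fix $i$, and let primes on $\Lambda$ indicate that only tokens other than $i$ are counted. Then $\Lambda_{>d}=\Lambda'_{>d}+\Lambda'_d(1-E_i)$, and the primed projections commute with $D_i$. So the $i$-th term equals
$$\langle E_iD_i^\dagger\psi',\ \Lambda'_dE_i\psi\rangle-\langle\Lambda'_dE_i\psi',\ E_iD_i\psi\rangle .$$
The projection $\Lambda'_dE_i$ is dominated by $\Lambda_d$, and $\|\Lambda_d\psi'\|=\|\Lambda_d\psi_L^{t+1}\|$. Applying (4.5) and (4.7) and summing over queries gives
$$\|\Lambda_{>d}\psi_L^t\|^2\lesssim\theta(N_d+\theta).\tag{4.8}$$

Now let $|K|=d\ge1$. Choose $l\ge d$ attaining $\eta_d(c)\lesssim\eta_d$, and extend $K$ to an $l$-uniform set $L$. Using (4.8) with $d-1$,
$$N_d\lesssim\sqrt{\eta_dN_{d-1}}+\eta_d\le\delta_d\Big(\sqrt{N_{d-1}/\delta_{d-1}}+1\Big).$$
If $\kappa'\ge1$ is the hidden factor here, induction gives $N_d\le4\kappa'^2\delta_d$ for all $d\le r$. The second claim now follows from (4.7) and (4.8). ∎

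### 4.3 The acceptance probability is locally a polynomial

*Proof of Lemma 4.2.* Let $\beta(I)=\langle0|\psi_I^{T+1}\rangle$ be the expected amplitude on $x^I$. The circuit is its own inverse, gate by gate. So running it backwards from $|0\rangle$ to just after query $t$ gives the state $\chi_I^t=\psi_I^{T+1-t}$. In particular, (4.6) and Lemma 4.3 apply to $\chi$.

Let $L$ be $l$-uniform and $I\subseteq L$. Switch the queries from $x^I$ to $x^L$ one at a time, starting with the first. Since $\chi_I^t$ does not depend on $\pi_i$ for $i\notin I$,
$$\beta(L)-\beta(I)=\sum_t\langle\chi_I^t,(O_L-O_I)\psi_L^t\rangle=\sum_t\sum_{i\in L}[i\notin I]\,\langle\chi_I^t,\xi_i^t\rangle.\tag{4.9}$$
By (4.5), $\sum_{t,i}\|\xi_i^t\|\lesssim\theta$. Hence $\beta$ varies by $\lesssim\theta$ over the subsets of $L$.

We first relate $\beta$ to $A$. Suppose $I$ contains $f_1,\dots,f_g$ tokens of the new labels. In the experiment defining $A(c+\sum_ie_{f_i})$, identify the added elements with $I$, and let $I'\subseteq I$ be those that survive. Given $I'$, the other entries are a uniform sample without replacement from the multiset of $c$, just as in $x^{I'}$. So $A(c+\sum_ie_{f_i})=\mathbb E\,\beta(I')$. Also $\Pr[I'\ne I]\le2h^2/S$. Therefore
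$$\Big|A\Big(c+\sum_ie_{f_i}\Big)-\beta(I)\Big|\lesssim\theta/S\le\theta\delta_r ,$$
and it suffices to prove both parts for $\beta$.

For (a), let $L$ contain $l$ tokens of every new label. In (4.9), replace $\chi_I^t$ by
$$\sum_{K\subseteq L,\ |K|<d}[K\subseteq I]\,\chi_L^{t,K}.$$
By (4.6) and Lemma 4.3, this changes the sum by $\lesssim\theta(\delta_d+\theta)$. The resulting approximation to $\beta(I)$ is a polynomial of degree at most $d$ in the indicators $[i\in I]$. Average it over all $I$ with given sizes $f_1,\dots,f_g$, and then over permutations of the labels. This yields a symmetric polynomial in $f_1,\dots,f_g$ of total degree at most $d$. Neither averaging changes $\beta$.

For (b), let $L$ consist of $l$ tokens of one label, and put
$$P(I)=\beta(L)-\sum_t\sum_{i\in L}\ \sum_{K\subseteq L,\ |K|<r}[i\notin I]\,[K\subseteq I]\,\langle\nabla_K\chi^t,\xi_i^t\rangle .$$
This polynomial has degree at most $r$, and $P(L)=\beta(L)$. Recall that $\chi_I^t=\sum_{K\subseteq I}\nabla_K\chi^t$. For $|I|\le r$, the only term of this expansion that $P(I)$ can omit is $K=I$ with $|I|=r$. By (4.9) and Lemma 4.3, $|P(I)-\beta(I)|\lesssim\theta\delta_r$ for $|I|\le r$.

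Averaging over sets of each size turns $P$ into a univariate polynomial of degree at most $r$. Extrapolating it from $0,\dots,r$ to $l$ proves (b). ∎

## 5 Characterization and applications

*Proof of Theorem 1.2.* Apply Theorem 3.1 with $T=\kappa q$, and output the integer points of $\mathcal C$. Theorem 4.1 gives the second property. ∎

*Proof of Theorem 1.1.* Let $Q(a,b)$ be the complexity of distinguishing two profiles. With $m$ as in (1.1), $(\{a,b\},m)$ is a family of diameter $1$ at $T(a,b)$. So Theorem 4.1 gives $Q(a,b)\gtrsim T(a,b)$.

By Lemma 2.1(a,b), $T(a,b)\gtrsim1$. Theorem 2.2 with $T=\max\{1,T(a,b)\}$ distinguishes $a$ from $b$. Hence $Q(a,b)\asymp T(a,b)$.

Let $q$ be the largest $Q(a,b)$ over the pairs in the statement. An algorithm for $F$ distinguishes each such pair, so it needs at least $q$ queries. Conversely, when the algorithm of Theorem 1.2 succeeds, its output contains no such pair. On the intersection of that output with $\mathcal D$, the function $F$ is therefore constant. In the estimation problem it varies there by at most $2\epsilon$, and we return the midpoint of its range. ∎

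In the following corollaries $k$ is fixed and $S$ is large, so $J=k$.

**Corollary 5.1 (entropies).** *Fix $\varphi\colon\{0,\dots,k\}\to\mathbb R$ with $\varphi(0)=0$, whose interpolating polynomial has degree $d\ge2$. There is $\epsilon_0>0$ such that, for $1/S\le\epsilon\le\epsilon_0$, estimating $\frac1S\sum_l\varphi(l)a_l$ within $\epsilon$ takes*
$$\Theta\Big(\big(S^{2^{d-1}-1}/\epsilon^{2^{d-1}}\big)^{1/(2^d-1)}\Big)$$
*queries. The same bound holds for $H_\alpha$ with fixed $\alpha\in[0,\infty)$. Here $d=\min\{\alpha,k\}$ for integers $\alpha\ge2$, and $d=k$ otherwise.*

*Proof.* Put $u=1/(\epsilon^2S)\le S$ and $\Gamma=(S^{2^{d-1}-1}u^{2^{d-1}})^{1/(2^d-1)}$. The claimed bound is $\sqrt{S\Gamma}$.

The functional is a linear combination of $C_1/S,\dots,C_d/S$. So a gap above $2\epsilon$ forces $|C_j(a-b)|=\Omega(\epsilon S)$ for some $j\le d$. The corresponding term of (1.1) is $O(\Gamma)$.

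For the lower bound, take $a$ with all entries $\Theta(S)$. Obtain $b$ by adding a suitable integer multiple, of size $\Theta(\epsilon S)$, of $\sum_f(-1)^{d-f}\binom dfe_f$. Among the $C_j$, only $C_d$ changes, and its term is $\Theta(\Gamma)$. Every term of the second family is $\Omega(1/\epsilon)$, and $1/\epsilon=\sqrt{Su}\ge\Gamma$.

For Shannon entropy take $\varphi(l)=l\log l$. For $\alpha\ne1$ take $\varphi(l)=l^\alpha$ with $\varphi(0)=0$. The functional is then $\Theta(1)$, so additive errors in it and in $H_\alpha$ are comparable. For $\alpha=0$, the $k$-th difference of $\varphi$ is $\pm1$. For $\alpha=1$ and for non-integer $\alpha$, it is nonzero because $\varphi^{(k)}$ has no zero on $(0,k)$. ∎

**Corollary 5.2 (distinctness on any background).** *Let $a_k=0$, and obtain $b$ from $a$ by merging $k$ singletons into one label. Then*
$$Q(a,b)=\Theta\Big(\sqrt S\,\max_{i<k}\big(M_1M_2^2\cdots M_i^{2^{i-1}}\big)^{1/(2^{i+2}-2)}\Big).$$

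*Proof.* We must show that (1.1) is $\Theta(\Gamma_k(1))$. Both terms with $j=k$ equal $\Gamma_k(1)\le S$. The term for $a_1-b_1$ is $\Omega(S)$. The other finite terms are $\Theta(\Gamma_j(M_j))$.

If $\eta_j\delta_{j-1}\ge1$, then $\eta_j\ge1$. So $\delta_{k-1}=\delta_{j-1}$, and $\eta_k\delta_{k-1}\ge1$. This shows $\Gamma_j(M_j)\ge\Gamma_k(1)$. ∎

Corollary 5.2 settles the detection of a single $k$-collision when smaller classes are scarce or absent, as asked in [4].

**Corollary 5.3 (a pair among triples).** *Let $a$ consist of singletons and $M\ge1$ triples, and obtain $b$ by merging two singletons. Then $Q(a,b)=\Theta(S^{2/3}+\sqrt{SM})$.*

*Proof.* The finite terms of (1.1) come from $C_2(a-b)$, $a_1-b_1$ and $a_2-b_2$. They are $\Theta((SM^2)^{1/3})$, $\Theta(S)$ and $\Theta(S^{1/3}+M)$. The last is the smallest, up to a constant factor. ∎

The collision-count term alone would give $S^{2/3}M^{1/3}$ queries in Corollary 5.3. At $M=S^{1/3}$ this is $S^{7/9}$, whereas the true complexity is $\Theta(S^{2/3})$.
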